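# RINGS OF MAXIMAL ORDER IN PARAMETRIC PROGRAMMING AND THE EXPANSION OF SIMPLE POLYTOPES

Claude

*Autonomous unpublished manuscript*

For each fixed dimension $d\ge5$ we determine, up to constant factors, the largest edge expansion of a simple $d$-polytope with at most $m$ facets and about $N$ vertices. It is $\min(1,m^{\lfloor (d-1)/2\rfloor}/N)$. In odd dimensions there are therefore expander graphs of simple polytopes whose size has the order of the Upper Bound Theorem. We deduce the worst-case order of the boundary, or ring, kept by a construction method for linear programs with $d$ variables and $d-1$ parameters in the objective function. With four parameters and a growing number of variables, an exponentially large ring can be unavoidable.

*Key words:* Parametric Linear Programming, Ring, Simple Polytope, Expander, Upper Bound Theorem.

## 1. Basic concepts

Our object is the LP-problem with $p$ parameters

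$$\text{(P)}\qquad h(\lambda)=\max_{x\in F}\,(c_0+\lambda_1c_1+\dots+\lambda_pc_p)'x,\qquad F=\{x\in\mathbf R^d\mid Ax\le b,\ x\ge0\}.$$

Throughout, $F$ is bounded and has interior points, and $c_1,\dots,c_p$ are linearly independent. Counts of inequalities include the sign constraints.

The *areas* of (P) are the maximal $p$-dimensional polyhedra on which $h$ is affine. A *wall* is a common $(p-1)$-dimensional face of two areas. The *ring* of a set $S$ of areas consists of the walls between a member of $S$ and a nonmember.

For $p=2$, Klein Haneveld, van der Meer and Peters [9] add the areas one at a time. They remember the boundary of the part already filled, and so avoid storing its many tableaux. They treat degeneracy by a fixed lexicographic perturbation of $b$, and the areas of the perturbed problem are called *subareas*. We ask how much can be saved by remembering only the ring when there are more parameters and the areas are added in the best possible order.

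Call (P) *complete* if $p=d-1$ and $c_0,\dots,c_p$ are linearly independent. The objective then ranges over a hyperplane $\Lambda\not\ni0$. The areas are sections of normal cones of vertices of $F$, and every wall corresponds to an edge of $F$. Our question thus concerns cuts in the graph of a simple polytope.

For a graph $G$ with vertex set $V$, let $\delta S$ be the set of edges with exactly one end in $S\subset V$. The *edge expansion* is

$$\beta(G)=\min\{\,|\delta S|/|S| \;\mid\; 0<|S|\le|V|/2\,\}.$$

We write $\beta(P)$ if $G$ is the graph of a polytope $P$. Arbitrarily large graphs of bounded degree are *expanders* if $\beta$ stays bounded away from zero. All constants, including those in $O$, $\Omega$ and $\Theta$, depend only on the fixed dimension or the fixed number of parameters.

Kalai [8, Conjecture 20.2.12] conjectured that simple $d$-polytopes with $N$ vertices have separators of size $O(N^{1-1/(d-1)})$. Loiskekoski and Ziegler disproved this [10] and later reached $\beta=\Omega(1/\log N)$ for every $d\ge4$, confirming a claim of Thurston [11]. They ask whether expanders are possible. Their polytopes have $\Theta(N)$ facets, so their cuts are no larger than the system of inequalities itself. At the other extreme, a product of $k$ polygons with $n$ sides each has $n^k$ vertices, but its expansion is only of order $1/n$. Lackenby and Souto are reported to have found triangulated 3-spheres with expanding dual graphs; we know no published account and make no use of it.

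The following theorem describes how far many vertices and large expansion can be combined.

**Theorem 1.** *Fix $d\ge5$ and put $k=\lfloor(d-1)/2\rfloor$. There are constants $0<\alpha<1<C$ such that:*

(a) *Every simple $d$-polytope $P$ with at most $m$ facets and at least $N$ vertices satisfies $\beta(P)\le C\min(1,m^k/N)$.*

(b) *For all $m\ge C$ and $1\le N\le\alpha m^{\lfloor d/2\rfloor}$ there is a simple $d$-polytope $P$ with at most $m$ facets, with between $N$ and $CN$ vertices, and with $\beta(P)\ge\alpha\min(1,m^k/N)$.*

By the Upper Bound Theorem [13], a $d$-polytope with $m$ facets has $O(m^{\lfloor d/2\rfloor})$ vertices. So (b) covers the whole range of $N$ up to a constant factor. For $d\ge5$ it answers the question of [11], and together with (a) it shows that expanders reach the maximal order of vertices precisely when $d$ is odd.

**Theorem 2.** *Fix $p\ge4$ and put $k=\lfloor p/2\rfloor$.*

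(a) *The subareas of a complete problem with $m$ inequalities can be ordered so that every initial set has a star-shaped union and a ring of $O(m^k)$ walls.*

(b) *For all large $m$ there is a complete nondegenerate problem with at most $m$ inequalities and $\Theta(m^k)$ areas, in which every set $S$ of at most half of the areas has a ring of $\Omega(|S|)$ walls. Hence every order of construction meets a ring of $\Omega(m^k)$ walls.*

For even $p$ no complete problem has more than $O(m^k)$ subareas. In the worst case, keeping only the ring then saves just a constant factor.

**Theorem 3.** *Fix $p\ge4$ and put $k=\lfloor p/2\rfloor$. For every integer $r\ge1$ there is a problem* (P) *with $O(r)$ variables and inequalities and $\Theta(2^{kr})$ areas, such that each area has at most $p+1$ walls and every set $S$ of at most half of the areas has a ring of $\Omega(|S|)$ walls.*

The upper bounds follow from the familiar sweep by a linear function, which is dual to the line shelling of [4].

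**Proof of Theorems 1(a) and 2(a).** Order the vertices of a simple polytope by decreasing value of a generic objective $c^*$. A level hyperplane between two consecutive values cuts out a $(d-1)$-polytope with at most $m$ facets. Its vertices correspond to the edges leaving an initial set, and by [13] there are $O(m^k)$ of them. The middle cut, together with $\beta\le d$, gives Theorem 1(a).

For Theorem 2(a), apply this to the perturbed feasible set with $c^*\in\Lambda$. Let $x$ be optimal for $c$, and let $\bar x$ be optimal for $(1-t)c+tc^*$, where $0<t\le1$. The two optimality inequalities give $c^{*\prime}\bar x\ge c^{*\prime}x$. So every initial union is star-shaped about $c^*$. ∎

The lower bounds need two tools. The first bends each facet of a polytope into parallel strips.

Let $K=\{w\in\mathbf R^d\mid g_f(w)\ge0,\ f\in I\}$ be a simple $d$-polytope, with one inequality for each facet $f$. Give each facet an affine *slicing function* $\varphi_f$ and a real number $\theta_f$, and choose a positive integer $n$. The *levels* of $f$ are the numbers $(\theta_f+j)/n$, $j\in\mathbf Z$.

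A *label* is a pair $(f,J)$, where $J=[s,s']$ is an interval between consecutive levels of $f$ that meets $\varphi_f(K)$. Define the affine function

$$q_J(t)=1+t^2+(t-s)(s'-t),$$

and set

$$P=\{w\in K\mid g_f(w)\ge\varepsilon\, q_J(\varphi_f(w))\text{ for all labels }(f,J)\},$$

$$\mathcal A(w)=\{(f,J)\mid g_f(w)=0,\ \varphi_f(w)\in J\},\qquad w\in K.$$

A label is *tight* at a point of $P$ if its inequality holds there with equality.

**Theorem 4** (slicing). *For $\theta$ outside a null set and all sufficiently small $\varepsilon>0$, $P$ is a simple $d$-polytope described by the labelled inequalities, and $|\mathcal A(w)|\le d$ for all $w\in K$. A set $B$ of labels is simultaneously tight at some point of $P$ if and only if $B\subset\mathcal A(w)$ for some $w\in K$.*

**Proof.** For $w\in K$, consider the functions $g_f$ that vanish at $w$, together with those of the corresponding $\varphi_f$ for which $\varphi_f(w)$ is a level. We first arrange that their linear parts are independent.

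The linear parts of these $g_f$ are independent because $K$ is simple. A dependence must therefore involve some $\varphi_f$, and it imposes a nontrivial affine equation on the levels concerned. Fix one dependence for each of the finitely many dependent subfamilies. The resulting equations exclude countably many hyperplanes of vectors $\theta$. For any other $\theta$ we have independence at every $w$. The number of functions considered at $w$ is $|\mathcal A(w)|$, so $|\mathcal A(w)|\le d$.

For $t\in\varphi_f(K)$, the maximum of $q_J(t)$ over the labels of $f$ is at least 1, and it is attained exactly when $t\in J$. Hence $P\subset\operatorname{int}K$, and $(f,J)$ can be tight only where $\varphi_f\in J$.

Suppose $B$ is tight at points $w_\varepsilon\in P$ for a sequence $\varepsilon\to0$. Any limit point $w$ then satisfies $B\subset\mathcal A(w)$.

Conversely, let $w\in K$. For each $f$ with $g_f(w)=0$, choose a label $(f,J)\in\mathcal A(w)$ and impose $g_f=\varepsilon q_J(\varphi_f)$. If $\varphi_f(w)$ is a level, also impose $\varphi_f=\varphi_f(w)$. At $\varepsilon=0$ this linear system has full row rank and is solved by $w$. So it has solutions $w_\varepsilon\to w$. For small $\varepsilon$ they lie in $P$, and all labels of $\mathcal A(w)$ are tight there.

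There are finitely many sets $B$, so the equivalence holds for all small $\varepsilon$. For such $\varepsilon$, $P$ has interior points. The inequalities of $K$ are never tight and hence redundant. At most $d$ labels are tight at any point, so $P$ is simple. ∎

In particular, the sets of tight labels at the vertices of $P$ are exactly the sets $\mathcal A(w)$ of size $d$. A facet with $\varphi_f=0$ has a single label.

The second tool is a standard comparison of graphs.

**Theorem 5** (comparison). *Let $G$ and $H$ be graphs of degree at most $D$, with $\beta(H)\ge1/D$. Let $\nu:V(H)\to V(G)$ satisfy:*

(i) *every vertex has at most $D$ preimages;*

(ii) *adjacent vertices have images at distance at most $D$;*

(iii) *every vertex of $G$ is within distance $D$ of an image.*

*Then $|V(G)|=\Theta(|V(H)|)$ and $\beta(G)=\Omega(1)$, with constants depending only on $D$.*

**Proof.** The first assertion follows from (i) and (iii). Let $S\subset V(G)$ be no larger than its complement $\bar S$, and put $T=\nu^{-1}(S)$. Let $Z$ be the set of vertices within distance $D$ of an end of an edge in $\delta S$. Then $|Z|=O(|\delta S|)$.

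A vertex outside $Z$ has an image within distance $D$ on its own side of the cut. Applying this to $S$ and to $\bar S$ gives

$$|S|=O\big(|\delta S|+\min(|T|,|\bar T|)\big)=O(|\delta S|+|\delta T|).$$

By (ii), the ends of an edge in $\delta T$ are mapped into $Z$. By (i), $|\delta T|=O(|\delta S|)$. ∎

## 2. The construction

Fix $k\ge2$. We build one polytope $K$ of dimension $2k+1$, independent of $n$, and slice it with mesh $1/n$.

**Step 1.** Let $E=\{(y_0,\dots,y_k)\mid\sum y_j=0\}$. Any $k$ of the functions $y_0,\dots,y_k$ are coordinates on $E$. Put $e_{ij}=e_i-e_j$, $L=8k$ and

$$Y=\sum_{i<j}[-L,L]\,e_{ij}.$$

This is a permutohedron, hence a simple $k$-polytope. On $Y$ we have $|y_j|\le kL$. Since $y=\sum_{j\ge1}y_je_{j0}$, the polytope $Y$ contains the cube

$$Q=\{y\in E\mid |y_1|,\dots,|y_k|\le L\}.$$

**Step 2.** A *move* is a map $y\mapsto y+\tau(y)e_{ij}$ from the following list:

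- the *translations* $y\mapsto y+e_{ij}$, for $0\le i<j\le k$;
- the *shears* $y\mapsto y+\big(4k+\frac{y_l}{4k}\big)e_{i0}$, for distinct $i,l\in\{1,\dots,k\}$.

For every move, $\tau$ is affine and constant along the direction of the move, and $0<\tau\le6k$ on $Y$. Let $\rho$ be the number of moves plus one.

**Step 3.** Let $R_0\subset\mathbf R^{k+1}$ be the product of a $2\rho$-gon and $[0,1]^{k-1}$. Colour the facets coming from the polygon alternately 0 and 1. Give the two facets of the $j$-th cube coordinate the colour $j+1$. Every vertex then lies on one facet of each colour $0,\dots,k$.

Call every second vertex of the polygon, taken with all cube coordinates zero, *special*. The $\rho$ special vertices are pairwise nonadjacent. Since $k\ge2$, the other vertices induce a connected graph. Assign one special vertex to each move. Call the remaining one *blank*, and put $\tau=1$ for it.

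**Step 4.** At each special vertex, let $z_0,\dots,z_k$ be the slacks of the facets through it, numbered by colour. Scale the slacks so that the corner simplices $\{z_a\ge0,\ \sum z_a\le L\}$ are pairwise disjoint and meet no other facets. For $y\in Y$, obtain $R(y)$ from $R_0$ by imposing, at each special vertex,

$$z_0+\dots+z_k\ge\tau(y).$$

All $R(y)$ are simple and have the same combinatorial type $R$. Each special vertex is replaced by a *new facet* with vertices $v_0,\dots,v_k$. At $v_a$ we have $z_a=\tau(y)$, and the other $z_b$ vanish. Put

$$K=\{(y,z)\mid y\in Y,\ z\in R(y)\}.$$

This is a simple polytope of combinatorial type $Y\times R$. We speak of its $Y$-facets and its $R$-facets.

**Step 5.** Choose the slicing functions as follows:

- $\varphi=y_j$ on each $R$-facet of colour $j$;
- $\varphi=\sum_{a=0}^k a\,(y_a-z_a)$ on the new facet of each move;
- $\varphi=0$ on the blank new facet and on the $Y$-facets.

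**Step 6.** For $n\ge2$, apply Theorem 4. Call the result $P_n$.

### Comments

The polytope $K$ is a deformed product in the spirit of [1]. Each vertex $v$ of $R$ gives a $k$-face

$$\{w(v,y)=(y,v(y))\mid y\in Y\}$$

of $K$, which we call a *sheet*. Slicing draws a grid with about $n^k$ vertices on every sheet.

A face of $K$ over an edge of $R$ has dimension $k+1$ but carries only $k$ slicing functions. Their common level lines become long edges of $P_n$ between two sheets. Most such faces join points with equal $y$, while the new facets carry out the moves. Thus $O(n)$ inequalities produce about $n^k$ edges of an expander of Margulis [12]. Obtaining expanders from a fine grid and finitely many maps is a known idea; see also [14]. The task here is to realize the maps by faces and to show that all other vertices stay close to the expander.

**Theorem 6.** *$P_n$ is a simple $(2k+1)$-polytope with $O(n)$ facets, $\Theta(n^k)$ vertices and $\beta(P_n)=\Omega(1)$. One of its facets has $\Omega(n^k)$ vertices.*

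**Proof.** There are $O(n)$ labels, which bounds the number of facets.

For a set $B$ of labels, let $P(B)$ be the face of $P_n$ on which they are tight, and put $K(B)=\{w\in K\mid B\subset\mathcal A(w)\}$. By Theorem 4, a label is tight somewhere on $P(B)$ exactly if it belongs to $\mathcal A(w)$ for some $w\in K(B)$. Two consequences will be used repeatedly:

- If $B$ contains a label of $f$, then at most three labels of $f$ are tight anywhere on $P(B)$.
- If only $O(1)$ labels are tight anywhere on $P(B)$, then this face has $O(1)$ vertices, so its graph has diameter $O(1)$.

For every vertex $v$ of $R$ and every $y\in Y$, choose a vertex $\nu(v,y)$ of the face $P(\mathcal A(w(v,y)))$. Write $u\approx u'$ if the vertices $u,u'$ have distance $O(1)$ in the graph of $P_n$. We shall chain this relation only a bounded number of times.

*(a) If $y,y'\in Y$ and $\|y-y'\|=O(1/n)$, then $\nu(v,y)\approx\nu(v,y')$.*

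The levels of the $k+1$ facets through $v$ divide the segment from $w(v,y)$ to $w(v,y')$ into $O(1)$ closed pieces. Each piece lies in some $K(B)$, where $B$ has one label of each of these facets. No other $R$-facet meets the sheet, and each $Y$-facet has one label. So $P(B)$ has diameter $O(1)$. It contains the chosen vertices of both ends of the piece.

*(b) Let $vv'$ be an edge of $R$. Suppose that the slicing functions of the $k$ facets containing it are affine coordinates on both sheets, and that they take the same values at $w(v,y)$ and $w(v',y')$. Then $\nu(v,y)\approx\nu(v',y')$.*

Choose $B$ with one label of each of the $k$ facets, so that both points lie in $K(B)$. Only two other $R$-facets meet $K(B)$, one in the sheet of $v$ and one in the sheet of $v'$. By the assumption on coordinates, $K(B)$ meets each of these sheets in a set of diameter $O(1/n)$. So the two facets contribute $O(1)$ labels, and $P(B)$ has diameter $O(1)$.

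An edge of $R$ that lies in no new facet lies in $k$ facets of different colours. For such an edge (b) applies with $y'=y$. These edges connect all vertices of $R$: the nonspecial vertices of $R_0$ induce a connected graph, and each $v_a$ is joined to one of them. Hence

$$\nu(v,y)\approx\nu(v',y)\qquad\text{for all }v,v'\text{ and all }y\in Y.$$

Fix a vertex $v^*$ of the blank facet and write $\nu(y)=\nu(v^*,y)$.

*(c) If a move sends $y\in Y$ to $y'=y+\tau(y)e_{ij}\in Y$, then $\nu(y)\approx\nu(y')$.*

Consider the edge $v_jv_i$ of the new facet of this move. Its slicing functions are the $y_l$ with $l\ne i,j$, and the function $\varphi$ of the new facet. With $\ell(y)=\sum_a ay_a$ we have

$$\varphi(w(v_a,y))=\ell(y)-a\tau(y).$$

The functions $y_l$, $l\ne i,j$, determine $y$ up to a multiple of $e_{ij}$. Along $e_{ij}$, the function $\ell-a\tau$ has slope $i-j\ne0$. So the $k$ functions are coordinates on both sheets.

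The $y_l$ agree at $y$ and $y'$. Since $\tau(y')=\tau(y)$, also

$$\varphi(w(v_i,y'))=\ell(y)+(i-j)\tau(y)-i\tau(y)=\varphi(w(v_j,y)).$$

Now apply (b).

*(d) Let $w=(y,z)\in K$, and let $I'$ be the set of $R$-facets containing $w$. If $|I'|\le k$, then some $w'\in K$ lies on these facets and on a further $R$-facet, with $\varphi_f(w')=\varphi_f(w)$ for all $f\in I'$.*

The facets in $I'$ determine a face of $R(y)$ of dimension $k+1-|I'|\ge1$. New facets are pairwise disjoint, so at most one $\varphi_f$ with $f\in I'$ depends on $z$. If none does, or if the face has dimension at least two, keep $y$ fixed. Move $z$ to the relative boundary of the face along a line on which all these functions are constant.

In the remaining case $z$ lies on an edge $v_av_b$ of the new facet of a move. Then $z_a+z_b=\tau(y)$, and the other $z_l$ vanish. Let $\kappa$ be the slope of $\tau$ along $e_{ab}$, so that $|\kappa|\le1/(4k)$. Put

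$$y(t)=y+te_{ab},\qquad z_a(t)=z_a+\Big(1-\frac{b\kappa}{a-b}\Big)t,\qquad z_b(t)=z_b-\Big(1-\frac{a\kappa}{a-b}\Big)t.$$

Substitution shows that $z_a(t)+z_b(t)=\tau(y(t))$, and that $\varphi$ and the $y_l$ with $l\ne a,b$ stay constant.

Both expressions in parentheses are at least $3/4$. Hence $z_a(t)$ vanishes at some $t_-\le0$ and $z_b(t)$ vanishes at some $t_+\ge0$, where

$$t_+-t_-\le\tfrac43\tau(y)\le8k<2L.$$

Since $[-L,L]e_{ab}$ is a summand of $Y$, the set $\{t\mid y(t)\in Y\}$ is an interval of length at least $2L$ containing 0. It therefore contains $t_-$ or $t_+$. The corresponding point lies in the sheet of $v_b$ or of $v_a$, and we take it as $w'$.

*(e) Every vertex $u$ of $P_n$ satisfies $u\approx\nu(y)$ for some $y\in Y$.*

The tight labels at $u$ form a set $\mathcal A(w)$. Define $I'$ as in (d). If $|I'|=k+1$, then $w=w(v,y)$ for some $v$ and $y$, and $u=\nu(v,y)$.

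Otherwise choose $B\subset\mathcal A(w)$ with one label for each $f\in I'$. By (d) and Theorem 4, $P(B)$ has a vertex at which a label of a further $R$-facet is tight. The vertices of $P(B)$ without such a label use only $O(1)$ labels altogether, so there are $O(1)$ of them. The graph of $P(B)$ is connected. Hence a vertex with a larger set $I'$ lies within distance $O(1)$ of $u$. Repeat this at most $k+1$ times.

*(f) The comparison graph.*

Join $(s,t)\in(\mathbf Z/n)^2$ to

$$(s\pm2t,\,t),\qquad(s\pm(2t+1),\,t),\qquad(s,\,t\pm2s),\qquad(s,\,t\pm(2s+1)).$$

By the theorem of Margulis and of Gabber and Galil [12, 6], in the form given in [7, Section 8], this graph has edge expansion at least an absolute constant $\gamma>0$. Loops and multiplicities may be discarded. Let $H_n$ be the graph on $(\mathbf Z/n)^k$ with these edges in every plane obtained by fixing all but two coordinates.

Let $S$ be a set of vertices of $H_n$ of density $\mu\le1/2$. We use the Efron–Stein inequality [5]: on a product probability space, the variance of a function is at most the sum, over the coordinates, of its expected variance in that coordinate. Each term can only grow if a second coordinate is allowed to vary too.

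On a plane where $S$ has density $\mu'$, its indicator has variance at most $\min(\mu',1-\mu')$. This is at most the number of edges of $\delta S$ in that plane, divided by $\gamma n^2$. Therefore

$$\frac\mu2\le\mu(1-\mu)\le\frac{k\,|\delta S|}{\gamma n^k},$$

and $\beta(H_n)\ge\gamma/(2k)$.

Identify the vertices of $H_n$ with the *grid points* $y\in Q$ having $y_1,\dots,y_k\in\{0,1/n,\dots,(n-1)/n\}$. We verify the conditions of Theorem 5 for $y\mapsto\nu(y)$.

(i) At a vertex of $P_n$, the tight labels of one facet are at most two adjacent intervals. The vertex $v^*$ lies on facets of $k$ different colours. So $\nu(y)$ determines $k$ of the coordinates $y_0,\dots,y_k$ to within $2/n$, which leaves $O(1)$ grid points.

(ii) An edge of $H_n$, taken in a suitable direction, replaces $y_i$ by $y_i+2y_l$ or by $y_i+2y_l+1/n$, modulo 1. A shear followed by $4k$ unit translations adds $y_l/(4k)$ to $y_i$. Do this $8k$ times, add $1/n$ if necessary, and reduce modulo 1 by translations. Throughout, $0\le y_i\le4k+3\le L$, so all points lie in $Q$. By (a) and (c), the images of the two ends have distance $O(1)$.

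(iii) By (e), it suffices to consider $\nu(y)$ with $y=\sum t_{ij}e_{ij}$ and $|t_{ij}|\le L$. A bounded number of unit translations inside $Y$ makes all $|t_{ij}|\le1$. Then $|y_j|\le k$ for all $j$, so $y\in Q$. Further unit translations inside $Q$ bring $y_1,\dots,y_k$ into $[0,1)$. There is now a grid point within $O(1/n)$. Apply (c) and (a).

Theorem 5 gives the number of vertices and the expansion. All $\nu(y)$ lie on the facet of $P_n$ given by the blank label. By (i), this facet has $\Omega(n^k)$ vertices. ∎

**Proof of Theorem 1(b).** For $d=2k+1$, take $P_n$ with $n$ a sufficiently large constant multiple of $N^{1/k}$, rounded up. It has at most $m$ facets if $\alpha$ is small and $C$ is large.

Now let $d=2k+2$. Let $\Phi$ be the facet of $P_n$ with $\Omega(n^k)$ vertices. Apply Theorem 4 to $P_n\times[0,1]$ with mesh $1/t$, where $t$ is a positive integer. Slice $\Phi\times[0,1]$ by the last coordinate, and use $\varphi=0$ on all other facets. The result $P_{n,t}$ has $O(n)+t$ facets.

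By Theorem 4, its graph contains two copies of the graph of $P_n$. Corresponding vertices are joined by a path, with $t$ inner vertices if they belong to $\Phi$ and none otherwise. These paths partition the vertex set. So there are $\Theta(tn^k)$ vertices.

Let $S$ contain at most half of them. Let $S_0$ be its part in the bottom copy, and $\bar S_0$ the rest of that copy. At most $|\delta S|$ paths meet both $S$ and its complement. Counting on both sides of the cut gives

$$|S|\le(t+2)\big(\min(|S_0|,|\bar S_0|)+|\delta S|\big)=O(t\,|\delta S|).$$

Hence $\beta(P_{n,t})=\Omega(1/t)$.

Choose an integer $n_0=\Theta(m)$ so small that the term $O(n)$ above is at most $m/2$ for $n\le n_0$. If the value of $n$ chosen in the odd case is at most $n_0$, use it with $t=1$. Otherwise $N=\Omega(m^k)$, and we take $n=n_0$ and a suitable $t=\Theta(N/m^k)$. Since $N\le\alpha m^{k+1}$, we have $t\le m/2$ for small $\alpha$. In both cases the required bounds follow. ∎

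**Proof of Theorem 2(b).** Let $d=p+1$, and take $P$ from Theorem 1(b) with $N=\lfloor\alpha m^k\rfloor$. Use the slacks at one vertex as coordinates, so that

$$P=\{\xi\ge0\mid a_i'\xi\le1\text{ for all }i\}.$$

Let $\mathbf 1$ be the vector of ones, and choose $M>0$ such that all $a_i+M\mathbf 1$ are positive. The projective map $x=\xi/(1+M\mathbf 1'\xi)$ takes $P$ onto

$$F=\{x\ge0\mid(a_i+M\mathbf 1)'x\le1\text{ for all }i\}.$$

Indeed, the inverse map is defined on all of $F$, because a point of $F$ with $M\mathbf 1'x\ge1$ would be a recession direction of $P$. Let the objective be

$$(\lambda_1,\dots,\lambda_p,\,1-\lambda_1-\dots-\lambda_p),$$

so that $\Lambda=\{c\mid\mathbf 1'c=1\}$.

The normal cone of the origin misses $\Lambda$. Every face not containing the origin lies in a facet with a positive normal vector, so the relative interior of its normal cone meets $\Lambda$. The areas and walls therefore form the graph of $P$ with one vertex removed.

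Let $S$ be a nonempty set of at most half of the areas. Its ring has at least $\beta(P)|S|-d$ walls. It also has at least one wall, since the areas subdivide $\mathbf R^p$. So it has at least $\beta(P)|S|/(d+1)$ walls. ∎

**Proof of Theorem 3.** Take $n=2^r$. For each facet $f$ of $K$, let $\Gamma_f$ be the convex hull of the points $(s,1+s^2)$, where $s$ runs through the endpoints of the intervals in the labels of $f$. Then

$$P_n=\{w\mid\text{there are }u_f\text{ with }g_f(w)\ge\varepsilon u_f\text{ and }(\varphi_f(w),u_f)\in\Gamma_f\text{ for all }f\}.$$

Bogomolov, Fiorini, Maksimenko and Pashkovich [3] show that $\operatorname{conv}\{(j,j^2)\mid j=1,\dots,l\}$, $l\ge2$, is an affine image of a polytope with $O(\log l)$ facets. Each $\Gamma_f$ is affinely equivalent to such a set with $l=O(n)$, and $K$ has $O(1)$ facets. So $P_n$ is a coordinate projection of a polytope with $O(r)$ facets. The same holds for the prism $P_n\times[0,1]$, whose expansion is $\Omega(1)$ by the counting argument used for $P_{n,t}$.

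Let $P$ be whichever of the two has dimension $p+1$, and form $F$ as in the preceding proof. Dividing the auxiliary coordinates by $1+M\mathbf 1'\xi$ as well, we obtain a polytope $\tilde F$ with $O(r)$ facets that projects onto $F$. Its dimension is $O(r)$. Choose coordinates in its affine hull in which it is nonnegative, and pull the objective back to $\tilde F$.

The vectors $c_1,\dots,c_p$ remain independent, and $h$ changes at most by an affine function of $\lambda$. The areas and walls are thus those of the problem on $F$. There are $\Theta(2^{kr})$ areas, each with at most $p+1$ walls, and the preceding proof gives the bound on rings. ∎

## 3. Numerical example

The smallest case is $k=2$, with five variables and four parameters. Here $L=16$, and $Y$ is the hexagon

$$|y_1|\le32,\qquad|y_2|\le32,\qquad|y_1+y_2|\le32.$$

There are five moves, so $R_0$ is a prism over a 12-gon with six special vertices. After truncation $R$ has 20 facets and 36 vertices. Hence $K$ has 26 facets, 216 vertices and 36 sheets. Table 1 lists the new facets. Their slicing function is $y_1+2y_2-z_1-2z_2$, except on the blank one.

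Table 1
New facets for $k=2$

| Facet | $\tau(y)$ | Edge used | Image of $(y_1,y_2)$ |
|---|---|---|---|
| 1 | $1$ | $v_1v_0$ | $(y_1-1,\ y_2)$ |
| 2 | $1$ | $v_2v_0$ | $(y_1,\ y_2-1)$ |
| 3 | $1$ | $v_2v_1$ | $(y_1+1,\ y_2-1)$ |
| 4 | $8+y_2/8$ | $v_0v_1$ | $(y_1+8+y_2/8,\ y_2)$ |
| 5 | $8+y_1/8$ | $v_0v_2$ | $(y_1,\ y_2+8+y_1/8)$ |
| blank | $1$ | none | none |

Consider facet 4. Its slicing function equals $y_1+2y_2$ on the sheet of $v_0$, and $y_1+2y_2-8-y_2/8$ on the sheet of $v_1$. The other facet through $v_0v_1$ is sliced by $y_2$. The point $(0,\tfrac12)$ of the first sheet and the point $(8+\tfrac1{16},\tfrac12)$ of the second both give the values $1$ and $\tfrac12$. Their chosen vertices therefore have bounded distance for every $n$, although the two points are more than $8n$ mesh widths apart in $Y$.

Eight passages through facet 1 then lead to $(\tfrac1{16},\tfrac12)$. Eight such rounds give the map $(y_1,y_2)\mapsto(y_1+y_2,y_2)$.

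## 4. Remarks

(A) The results have the following limits.

(1) The construction needs $k\ge2$, both for the connectedness in Step 3 and for the shears. It makes no assertion about $d=4$, that is, about three parameters.

(2) Theorem 1 determines orders of magnitude in fixed dimension, and the constants obtained are poor. We do not know whether, for odd $d\ge5$, polytopes that attain the Upper Bound Theorem exactly can have expander graphs.

(3) Theorem 3 counts variables and inequalities. No bound on the length of the coefficients is claimed.

(B) The lower bounds in Theorems 2 and 3 hold for every order of construction, whether or not the filled part is kept connected. They apply to any method that keeps an explicit list of the walls between finished and unfinished areas. They are not lower bounds on the memory of arbitrary algorithms. Reverse search [2], for example, keeps no ring.

## References

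[1] N. Amenta and G.M. Ziegler, "Deformed products and maximal shadows of polytopes", *Contemporary Mathematics* 223 (1999) 57–90.

[2] D. Avis and K. Fukuda, "A pivoting algorithm for convex hulls and vertex enumeration of arrangements and polyhedra", *Discrete & Computational Geometry* 8 (1992) 295–313.

[3] Yu. Bogomolov, S. Fiorini, A. Maksimenko and K. Pashkovich, "Small extended formulations for cyclic polytopes", *Discrete & Computational Geometry* 53 (2015) 809–816.

[4] H. Bruggesser and P. Mani, "Shellable decompositions of cells and spheres", *Mathematica Scandinavica* 29 (1971) 197–205.

[5] B. Efron and C. Stein, "The jackknife estimate of variance", *Annals of Statistics* 9 (1981) 586–596.

[6] O. Gabber and Z. Galil, "Explicit constructions of linear-sized superconcentrators", *Journal of Computer and System Sciences* 22 (1981) 407–420.

[7] S. Hoory, N. Linial and A. Wigderson, "Expander graphs and their applications", *Bulletin of the American Mathematical Society* 43 (2006) 439–561.

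[8] G. Kalai, "Polytope skeletons and paths", in: J.E. Goodman and J. O'Rourke, eds., *Handbook of discrete and computational geometry*, 2nd ed. (CRC Press, Boca Raton, 2004) 455–476.

[9] W.K. Klein Haneveld, C.L.J. van der Meer and R.J. Peters, "A construction method in parametric programming", *Mathematical Programming* 16 (1979) 21–36.

[10] L. Loiskekoski and G.M. Ziegler, "Simple polytopes without small separators", arXiv:1510.00511 (2015).

[11] L. Loiskekoski and G.M. Ziegler, "Simple polytopes without small separators, II: Thurston's bound", arXiv:1708.06718 (2017).

[12] G.A. Margulis, "Explicit constructions of concentrators", *Problemy Peredachi Informatsii* 9 (4) (1973) 71–80.

[13] P. McMullen, "The maximum numbers of faces of a convex polytope", *Mathematika* 17 (1970) 179–184.

[14] F. Vigolo, "Measure expanding actions, expanders and warped cones", *Transactions of the American Mathematical Society* 371 (2019) 1951–1979.
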